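# Can Secure Computation Replace Interaction in Distributed Private Learning?

Claude

*Autonomous unpublished manuscript*

***Abstract*—Locally private convex optimization needs interaction. With cryptography, on the other hand, one message per user suffices to simulate a trusted curator, provided that no user colludes with the server.**

**How many colluding users does it take to make interaction necessary again?**

**We show that in dimension $p$, a fraction of about $1/\sqrt p$ is enough. Every one-round protocol that tolerates $t$ colluders among $n$ users has excess risk $\widetilde\Omega(\min\{1,t\sqrt p/n\})$ on some Lipschitz convex problem over the unit ball. This holds whatever trusted setup, shuffler or secure aggregator it uses. Thus a coalition far too small to affect the optimum rules out even constant accuracy with polynomially many users.**

**The attack consists of rerunning the protocol on other inputs. We also give a noninteractive algorithm that tolerates a colluding fraction of order $1/\sqrt{p\log Q}$ against $Q$ reruns, and nearly $1/p$ against unbounded attackers. For attackers with a feasible number of reruns, the threshold is therefore $p^{-1/2\pm o(1)}$.**

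***Keywords*—Differential privacy, convex optimization, noninteractive secure computation, shuffle model.**

## I. Introduction

A server that trains a model on data held by many devices would like to contact each device only once. Devices go offline, and every further round takes time. Smith, Thakurta and Upadhyay [20] asked what this restriction costs when the task is convex optimization and the devices require local differential privacy (LDP). Their one-round protocol needs a number of users exponential in the dimension $p$. With a constant number of rounds, they reach any constant accuracy with $O(p)$ users. Dagan and Feldman [13] later proved an exponential lower bound for one round when the target error is small.

In the local model a user trusts nobody. Smith et al. mention an alternative, which is to simulate a trusted curator cryptographically, and set it aside because of its bandwidth and liveness requirements. The liveness objection has since weakened. Shuffling and secure aggregation can be done in one round, and a single shuffled round can simulate *any* central algorithm if all users are honest [5].

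A server, however, can enroll devices of its own. It can then change their inputs and recompute the output as often as it likes, since the honest messages have already been sent. Beimel et al. [4] used this to show that a certain table-lookup problem has no private one-round protocol. In their attack the coalition contains *all* the users who hold the address to be looked up. They also show that their problem becomes solvable once the coalition is smaller.

This suggests that a small coalition should be harmless for learning. A $\rho$ fraction of the users can change the excess risk of any point by only $O(\rho)$. One might expect that if 99.99% of the users are honest, cryptography removes the need for interaction at moderate accuracy.

**Contributions.** We show that this expectation is wrong in high dimension. Once $\rho$ is somewhat larger than $1/\sqrt p$, no one-round protocol with polynomially many users achieves a fixed constant error. This holds even for smooth, strongly convex losses. The coalition in our attack never holds the address. It holds a small part of a continuous address, and we show that all of the address can be written in terms of such parts.

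We complement this with an algorithm: gradient descent in which the noise is a random *function* of the query point. It shows that the exponent $1/2$ cannot be improved by any attack that uses $2^{p^{o(1)}}$ reruns.

### A. Background

**Noninteractive protocols.** There are $n$ users, holding $\mathbf D=(d_1,\dots,d_n)\in\mathcal D^n$. We describe a protocol by its output $f(\omega,\mathbf D)$, where $\omega$ collects all randomness and is independent of the data.

**Definition 1.** *A $(t,Q)$-attacker fixes a set $S$ of at most $t$ users. Up to $Q$ times, adaptively, it chooses $z\in\mathcal D^S$ and receives $f(\omega,(\mathbf D_{-S},z))$, always with the same $\omega$. The protocol is $(\varepsilon,\delta)$-private against $(t,Q)$-attackers if, for every such attacker, all $\mathbf D,\mathbf D'$ differing in one entry outside $S$, and every set $E$ of transcripts,*
$$\Pr_{\mathbf D}[E]\le e^{\varepsilon}\Pr_{\mathbf D'}[E]+\delta .$$

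We write $\rho=t/n$ and call each query a *rerun*.

Every one-round protocol that is private against $t$ colluders must satisfy Definition 1. Suppose a trusted setup distributes arbitrary correlated strings, and each user sends messages computed from her string and her data. The server sees these messages, or their multiset, or their sum. A coalition can replace its own messages and run the server's algorithm again. So if the coalition's view is differentially private, Definition 1 holds with $Q=\infty$. This covers the local model and the robust shuffle model [1], where the server can generate the messages of users who drop out. It does not cover a trusted party that refuses to run twice, or several non-colluding servers that interact.

Conversely, Beimel et al. [3] show that every function with finite domain and range has a one-message protocol with correlated randomness in which each coalition learns only the results of all its reruns. Letting the setup draw $\omega$, we see that Definition 1 with $Q=\infty$ is also sufficient when the data domain and output set are finite. A finite $Q$ models a time-bounded attacker with black-box access to $f$.

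**Convex Optimization.** We work in the "typical" setting of [20]. The set $\mathcal C$ is closed, convex and contained in the Euclidean unit ball of $\mathbb R^p$. Each loss $\ell(\cdot;d)$ is convex and 1-Lipschitz. We write $\widehat L(\theta;\mathbf D)=\frac1n\sum_i\ell(\theta;d_i)$ and $L_{\mathcal P}(\theta)=\mathbb E_{d\sim\mathcal P}\,\ell(\theta;d)$. The excess risk is
$$err_{\mathcal P}(\theta)=L_{\mathcal P}(\theta)-\min_{\theta'\in\mathcal C}L_{\mathcal P}(\theta').$$
The *error* of a protocol is the supremum over $\mathcal P$ of the expected excess risk of its output $\theta_{\mathsf{priv}}$ when $\mathbf D\sim\mathcal P^n$.

### B. Summary of Results

**A Noninteractive Algorithm for Small Coalitions.**

**Theorem 2** (Theorem 5, informal)**.** *Error $O(\alpha)$ is achievable in one round with $\mathrm{poly}(p,1/\alpha,1/\varepsilon,\log(1/\delta))$ users whenever*
$$\rho\lesssim \frac{\alpha^2}{\sqrt{p\cdot\min\{\log Q,\ p\log(p/\alpha)\}}}.$$

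**A Lower Bound for All Noninteractive Protocols.**

**Theorem 3** (Theorem 8, informal)**.** *Let $\varepsilon\le1$, $p\gtrsim\log^3n$, $\delta\le p^{-\log n}$ and $Q\ge p^{4\log n}$. For some loss in the typical setting, every private noninteractive protocol has error*
$$\Omega\Big(\min\Big\{1,\ \frac{\rho\sqrt p}{\log^{5/2}n}\Big\}\Big).$$

Together the two results locate the point at which interaction becomes necessary.

**Corollary 4.** *There are constants $\alpha_0,c>0$ such that the following hold for $\varepsilon=1$, every fixed $\eta\in(0,1/2)$, and $p\to\infty$.*

1. *If $\rho\le p^{-1/2-\eta}$, $Q\le2^{p^\eta}$ and $\delta\ge2^{-p}$, then $\mathrm{poly}(p)$ users suffice for error $o(1)$ on every loss.*
2. *If $\rho\ge p^{-1/2+\eta}$, and $Q$ and $1/\delta$ are superpolynomial in $p$, then $\mathrm{poly}(p)$ users do not suffice for error below $\alpha_0$ on every loss.*
3. *If $Q=\infty$ and $\delta\le2^{-p}$, then error below $\alpha_0$ on every loss requires $n\ge\frac14\,2^{c(\rho^2p)^{1/5}}$.*

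| Model | Colluding fraction $\rho$ | Number of users |
|---|---|---|
| Local, $O(1)$ rounds [20] | any | $O(p)$ |
| Local, one round [20] | any | $2^{O(p)}$ |
| One round, $Q=\infty$ (Thm. 5) | $\le c/(p\sqrt{\log p})$ | $\widetilde O(p^{9/4})$ |
| One round, $Q$ reruns (Thm. 5) | $\le c/\sqrt{p\log Q}$ | $\widetilde O(p^{5/4}\log Q)$ |
| Every one-round protocol (Cor. 4) | $\ge p^{-1/2+\eta}$ | superpolynomial |

Figure 1. Users needed for a small constant error at $\varepsilon=1$. Here $\widetilde O$ hides factors logarithmic in $p$ and $1/\delta$.

**Note.** Two gaps remain. Below the threshold, our error bounds are roughly $\rho\sqrt p$ from below and $(\rho\sqrt p)^{1/2}$ from above. For unbounded attackers, we only place the threshold between roughly $1/p$ and $1/\sqrt p$. Also, our algorithm uses an exponentially large random table, so it is a statement about sample complexity and not about running time.

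### C. Related Work

For noninteractive LDP, Dagan and Feldman [13] proved that error $\alpha$ requires $\exp(\Omega(\min\{p^{0.16},\alpha^{-0.19}\}))$ users. Their bound holds even for linear models, which ours does not. It does not grow with $p$ at constant $\alpha$, and it concerns only the local model.

Cheu and Ullman [12] proved lower bounds for selection and parity learning in the shuffle model when two thirds of the users may drop out. Zhang et al. [22] treat sparse regression under constant-fraction robustness. These problems are costly for interactive local protocols too, whereas ours is easy for them. Cheu et al. [11] gave interactive shuffle protocols for convex optimization.

That one-round protocols leak the results of reruns is well known in cryptography [16, 3]. Robust additive randomized encodings [15, 6] leak nothing else, under obfuscation assumptions. The closest work to ours is that of Beimel et al. [4]. From it we take the division of users into address holders and table holders, and the idea of combining reruns with a fingerprinting attack.

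Our lower bound uses fingerprinting identities [9, 14] twice, once with a Gaussian prior and once with a Beta prior as in [21]. Our algorithm uses Gaussian-process noise, introduced to privacy by Hall et al. [17], and the stability of gradient descent [18]. Carmon et al. [10] express a smoothed gradient throughout a small ball by reweighting one Gaussian, as we do in Lemma 6. That lemma also uses a power series with small coefficients that is tiny near 1, a device familiar from [7].

## II. Noninteractive Private Learning with Few Colluders

Consider first gradient descent with a fixed noise vector at each step. Colluders can move the iterates slightly and subtract the results, which cancels the noise. Now consider independent noise at each query point. Colluders can average over many nearby points, which again removes it. We therefore use noise that varies with the query point in every way that a smoothed gradient can.

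**Theorem 5.** *Let $\alpha,\varepsilon\in(0,1]$ and $0<\delta\le\alpha$. Put $\lambda=\min\{2+\ln Q,\ 20p\ln(2p/\alpha)\}$. There is a universal constant $C$ such that, if*
$$\rho\le\frac{\alpha^2}{8\sqrt{p\lambda}}\qquad\text{and}\qquad n\ge \frac{C\,p^{5/4}\lambda}{\varepsilon\alpha^3}\ln\frac{2p}{\alpha\delta},$$
*then* FIELD-DESCENT *(Figure 2) is $(\varepsilon,\delta)$-private against $(t,Q)$-attackers and has error at most $6\alpha$.*

We first fix notation. Let
$$s=\frac{\alpha}{\sqrt p},\quad T=\Big\lceil\frac1{\alpha s}\Big\rceil,\quad r=\frac s{\sqrt\lambda},\quad \zeta=\frac{\alpha r}8,\quad \nu=\frac{20\sqrt{T\ln(2/\delta)}}{\varepsilon n}.$$
Then $Ts\le2/\alpha$ and $r\le\alpha$, and the hypotheses give $\max\{t,1\}/n\le\zeta$.

Let $\mathcal N\subseteq\mathcal C$ be an $s\zeta$-net of $\mathcal C$ with $|\mathcal N|\le(3/(s\zeta))^p$. Since $3/(s\zeta)=24p\sqrt\lambda/\alpha^3$, we have $\ln|\mathcal N|\le20p\ln(2p/\alpha)$. Hence
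$$\min\{Q,|\mathcal N|\}\le e^{\lambda}.\tag{1}$$

For a function $\phi$ on $\mathbb R^p$, write $\phi_s(\theta)=\mathbb E\,\phi(\theta+sZ)$ with $Z\sim N(0,I_p)$. Extend each loss to $\mathbb R^p$ by $\theta\mapsto\min_{\theta'\in\mathcal C}(\ell(\theta';d)+\|\theta-\theta'\|)$. Then $\ell_s$ is convex, 1-Lipschitz and $(1/s)$-smooth. It satisfies $\ell\le\ell_s\le\ell+\alpha$ and $\nabla\ell_s=(\nabla\ell)_s$.

The noise has covariance kernel
$$K(\theta,\theta')=\sum_{j\ge1}e^{-2j/\lambda}\exp\Big(-\frac{j\|\theta-\theta'\|^2}{2s^2}\Big),\qquad K(\theta,\theta)\le\frac\lambda2 .$$

> **Input.** A dataset $\mathbf D\in\mathcal D^n$ and a fixed point $\theta_0\in\mathcal N$.
>
> **Setup.** For $\tau=0,\dots,T-1$, draw random maps $X_\tau,Y_\tau:\mathcal N\to\mathbb R^p$. Each coordinate of $X_\tau$ is a centered Gaussian process with covariance $\nu^2K$. Each $Y_\tau(\theta)$ is $N(0,\nu^2I_p)$. All these draws are independent, and together they form $\omega$.
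>
> **Algorithm.** For $\tau=0,\dots,T-1$, let $\theta_{\tau+1}$ be the point of $\mathcal N$ nearest to
> $$\Pi_{\mathcal C}\Big(\theta_\tau-s\big(\nabla\widehat L_s(\theta_\tau;\mathbf D)+X_\tau(\theta_\tau)+Y_\tau(\theta_\tau)\big)\Big).$$
>
> **Output.** $\theta_{\mathsf{priv}}=\theta_T$.

Figure 2. Gradient Descent in a Random Field (FIELD-DESCENT)

Let $\|\cdot\|_K$ be the norm of the reproducing kernel Hilbert space of $K$. For vector-valued functions we sum the squared norms of the coordinates. The key lemma says that, on any small ball, $X_\tau$ can absorb all but an exponentially small part of a smoothed gradient.

**Lemma 6.** *Let $\phi:\mathbb R^p\to\mathbb R^p$ be measurable with $\|\phi\|\le R$ everywhere, and let $c\in\mathbb R^p$. There is a function $h$ with $\|h\|_K\le eR$ such that*
$$\|h(\theta)-\phi_s(\theta)\|\le Re^{-\lambda/2}\qquad\text{whenever }\|\theta-c\|\le r.$$

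*Proof:* Write $\theta=c+u$ and $g(u)=\exp(-\|u\|^2/2s^2)$. In the space of square-integrable functions of $Z$, let $\chi_u(Z)=\exp(\langle u,Z\rangle/s-\|u\|^2/s^2)$. Let $\varphi^i(Z)$ be coordinate $i$ of $\phi(c+sZ)$. Gaussian integration gives
$$\langle\chi_u,\chi_{u'}\rangle=g(u-u'),\qquad\langle\chi_u,1\rangle=g(u),\qquad\langle\chi_u,\varphi^i\rangle=g(u)\,\phi_s^i(c+u).$$
So $\Phi_u=\bigoplus_{j\ge1}e^{-j/\lambda}\chi_u^{\otimes j}$ is a feature map for $K$.

Let $P(x)=\exp(-2x/(1-x))$. On the open unit disc, $\mathrm{Re}\frac{-2x}{1-x}=1-\mathrm{Re}\frac{1+x}{1-x}\le1$, so $|P|\le e$. Write $1-P(x)=\sum_{j\ge1}a_jx^j$. Parseval's identity gives $\sum_ja_j^2\le e^2$. Define
$$h^i(c+u)=\Big\langle\bigoplus_{j\ge1}a_j\,\varphi^i\otimes1^{\otimes(j-1)},\ \Phi_u\Big\rangle .$$
Then $\|h\|_K^2\le e^2\sum_i\|\varphi^i\|^2\le e^2R^2$. Moreover,
$$h(c+u)=(1-P(x))\,\phi_s(c+u),\qquad x=e^{-1/\lambda}g(u).$$
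If $\|u\|\le r$, then $x\ge e^{-2/\lambda}$. Since $\lambda\ge2$, this gives $2x/(1-x)\ge2/(e^{2/\lambda}-1)\ge\lambda/2$. Hence $P(x)\le e^{-\lambda/2}$. ∎

Next we show that colluders cannot leave such a ball. Let $c_\tau(\mathbf D)$ be the iterates of Figure 2 without noise and without rounding.

**Claim 7.** *Let $\mathcal E$ be the event that $\|X_\tau(\theta)+Y_\tau(\theta)\|\le\zeta$ for all $\tau$ and $\theta$. Then $\Pr[\mathcal E]\ge1-\delta/2$. On $\mathcal E$, the run on any dataset that differs from $\mathbf D$ in at most $t$ entries satisfies $\|\theta_\tau-c_\tau(\mathbf D)\|\le r$ for all $\tau$.*

*Proof:* Each $X_\tau(\theta)+Y_\tau(\theta)$ is a spherical Gaussian with variance at most $\lambda\nu^2$ per coordinate. By Gaussian concentration and a union bound, with probability $1-\delta/2$ all of their norms are at most
$$\nu\sqrt\lambda\Big(\sqrt p+\sqrt{2\ln(2T|\mathcal N|/\delta)}\Big).$$
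Since $T\le2\sqrt p/\alpha^2$, this is at most $\zeta$ by our assumption on $n$.

A projected gradient step of size $s$ on a convex $(1/s)$-smooth function is nonexpansive [18]. Changing $t$ entries changes the gradient by at most $2\zeta$. The noise has norm at most $\zeta$, and rounding moves the iterate by at most $s\zeta$. So the distance to $c_\tau(\mathbf D)$ grows by at most $4s\zeta$ per step, and $4Ts\zeta\le r$. ∎

*Proof of Theorem 5:* We begin with privacy. Fix an attacker, and let $\mathbf D,\mathbf D'$ differ in an entry $i\notin S$. Put $\phi=(\nabla\ell(\cdot;d_i)-\nabla\ell(\cdot;d_i'))/n$, which has norm at most $2/n$. For every $z$, the smoothed gradients on $(\mathbf D_{-S},z)$ and $(\mathbf D'_{-S},z)$ differ by $\phi_s$.

Let $h_\tau$ be given by Lemma 6 with center $c_\tau(\mathbf D)$. Let $h'_\tau$ equal $\phi_s-h_\tau$ within distance $r$ of that center, and $0$ elsewhere. These functions are not random. Compare three experiments:

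1. data $\mathbf D$, with noise $(X,Y)$;
2. data $\mathbf D'$, with noise $(X+h,Y+h')$;
3. data $\mathbf D'$, with noise $(X,Y)$.

On $\mathcal E$, every rerun in the first experiment stays in the balls of Claim 7. There the update rules of the first two experiments coincide. So their transcripts are within total variation distance $\delta/2$.

To compare the last two experiments, give the attacker all of the first noise component, and let it read the second one point at a time. It can then perform the reruns itself. By (1), it reads at most $e^\lambda$ distinct points for each $\tau$.

Shifting a Gaussian process of covariance $\nu^2K$ by $h$ has Rényi divergence at most $a\|h\|_K^2/(2\nu^2)$ at order $a$, and such bounds add under adaptive composition [8]. So the divergence between the two transcripts is at most $a\beta$ for every $a>1$, where
$$\beta=\frac{T}{2\nu^2}\Big(\frac{4e^2}{n^2}+e^{\lambda}\cdot\frac{4e^{-\lambda}}{n^2}\Big)\le\frac{\varepsilon^2}{20\ln(2/\delta)} .$$
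By [8, Proposition 1.3], this implies the inequality of Definition 1 with parameters $\beta+2\sqrt{\beta\ln(2/\delta)}\le\varepsilon$ and $\delta/2$. Combining the two comparisons proves privacy.

We turn to accuracy. Projected gradient descent satisfies $\widehat L_s(c_T)-\min_{\mathcal C}\widehat L_s\le\mathrm{diam}(\mathcal C)^2/(2sT)\le2\alpha$ [2, Theorem 3.1]. So $c_T$ has excess empirical risk at most $3\alpha$.

As in Claim 7, changing one entry moves $c_T$ by at most $2Ts/n\le\alpha$. Its expected generalization gap is therefore at most $\alpha$ [18], and $\mathbb E\,err_{\mathcal P}(c_T)\le4\alpha$. Finally, Claim 7 gives $\mathbb E\|\theta_{\mathsf{priv}}-c_T\|\le r+\delta\le2\alpha$. ∎

## III. A Lower Bound for All Noninteractive Protocols

This section proves our main result.

**Theorem 8.** *There are universal constants $\alpha_0,C>0$ with the following property. Let $J\ge1$ be an integer, and suppose that*
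$$p\ge CJ^3n^{2/J},\qquad\delta\le p^{-J/2},\qquad Q\ge p^{2J}.$$
*There is a convex 1-Lipschitz loss on the unit ball of $\mathbb R^p$ on which every protocol that is $(1,\delta)$-private against $(t,Q)$-attackers has error at least*
$$\alpha_0\min\Big\{1,\ \frac{\rho\sqrt p}{J^{5/2}\,n^{1/J}}\Big\}.$$

**Remark 1.** Theorem 3 is the case $J=\lceil\log_2n\rceil$. Larger $\delta$ is covered too. If $n\ge p$ and $\delta\le n^{-2}$, take $J=\lfloor4\ln n/\ln p\rfloor$, so that $n^{1/J}\le p^{1/3}$. Then $n^8$ reruns force error $\Omega(\min\{1,\rho p^{1/6}/\log^{5/2}n\})$, provided $p\gtrsim\log^9n$.

**Remark 2.** When the bound equals $\alpha_0$, it extends to well-conditioned losses. Our losses are convex and 1-Lipschitz on all of $\mathbb R^p$. Replace each by its Moreau envelope with parameter $\alpha_0/2$ and add $\frac{\alpha_0}4\|\theta\|^2$. This changes its values on the ball by at most $\alpha_0/4$. After halving, the losses are 1-Lipschitz, $O(1)$-smooth and $\Omega(1)$-strongly convex, and the error is still at least $\alpha_0/4$. For such losses the coalition can move the minimizer by only $O(\rho)$.

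In the hard instance, some users hold noisy copies of a wide random matrix $B_0$, the table. Others hold nearly equal unit vectors $y_1,\dots,y_k$, the address. The proof has three steps.

- An accurate output must be correlated with $B_0y_1$ (Claim 9).
- The vector $y_1$ is a linear combination of vectors $\psi$, each of which some small coalition can spread over very many directions by resampling its inputs (Claim 10).
- A private output is almost uncorrelated with $B_0\psi$ for each such $\psi$ (Claim 11).

### A. The Hard Instance

Let $q=\lfloor p/2\rfloor$, $\sigma=10^{-4}$ and $\gamma=\sigma^2/(2J)$. Let
$$k=\Big\lfloor\sqrt{\frac{p}{CJ^3n^{2/J}}}\Big\rfloor,\quad M=\Big(\frac{4k}\gamma\Big)^J,\quad m=\big\lceil(100nM)^{2/J}\big\rceil,\quad w=\min\Big\{\frac1{2k},\frac t{6Jn}\Big\}.$$
Then $k\ge1$ and $m=O(J^2k^2n^{2/J})=O(p/(CJ))$. By taking $C$ large we may assume that $q/(Jm)$ exceeds any given constant. In particular $m\le p$, so we may assume $Q=m^{2J}$, and
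$$\delta\le m^{-J/2}\le\frac1{100nM}.\tag{2}$$

Let $\mathcal Y\subset\mathbb R^{m^J}$ consist of the tensors $x^1\otimes\dots\otimes x^J$ with each $x^l\in\{\pm1/\sqrt m\}^m$. These are at most $2^{Jm}$ unit vectors. By the Johnson–Lindenstrauss lemma [19], we can fix a $q\times m^J$ matrix $A$ with
$$\tfrac12\|y-y'\|\le\|A(y-y')\|\le\|y-y'\|\qquad\text{for all }y,y'\in\mathcal Y\cup\{0\}.$$

Call a $q\times m^J$ matrix $B$ *tame* if $\|B(y-y')\|\le2\|y-y'\|$ for all such pairs. Put $B^\circ=B$ if $B$ is tame, and $B^\circ=0$ otherwise. If $B$ has independent $N(0,2/q)$ entries, then $\Pr[\chi^2_q>2q]\le e^{-q/8}$ and a union bound give
$$\Pr[B\text{ is not tame}]\le\sigma^2/2.\tag{3}$$

Write $2\theta=(a,b)$ with $a,b\in\mathbb R^q$, ignoring one coordinate if $p$ is odd. Thus $\|a\|,\|b\|\le2$. A data point is a blank $\bot$, an address $y\in\mathcal Y$, or a table $B$. With $\kappa=1/100$, their losses are
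$$\ell(\theta;\bot)=0,\qquad\ell(\theta;y)=-\tfrac14\langle Ay,a\rangle,$$
$$\ell(\theta;B)=\tfrac14\max_{y\in\mathcal Y}\Big[\langle Ay,a\rangle-\tfrac12\|Ay\|^2-\kappa\langle B^\circ y,b\rangle\Big].$$
Each is convex and 1-Lipschitz in $\theta$. Figure 3 defines a random distribution $\mathcal P$.

> **Addresses.** Independently for each $l\in[J]$ and each of the $m$ coordinates, draw $\pi\sim\mathrm{Beta}(\gamma/2,\gamma/2)$. Given $\pi$, draw independent signs $\xi_1,\dots,\xi_k$, each equal to $1$ with probability $\pi$. Set that coordinate of $x_j^l$ to $\xi_j/\sqrt m$. Let $x_j=(x_j^1,\dots,x_j^J)$ and $y_j=x_j^1\otimes\dots\otimes x_j^J$.
>
> **Table.** Independently, draw $B_0$ with independent $N(0,1/q)$ entries.
>
> **A sample from $\mathcal P$.** For each $j\in[k]$, with probability $w$ the user belongs to *group $j$* and holds $y_j$. With probability $kw$ she is a *table user* and holds $B_0+W$, where $W$ is fresh with independent $N(0,1/q)$ entries. Otherwise she holds $\bot$.

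Figure 3. The Hard Distribution

The users' *roles* (group, table or blank) are independent of the addresses and the matrices. From now on $(a,b)=2\theta_{\mathsf{priv}}$, and expectations include the choice of $\mathcal P$. Define
$$\Gamma=\mathbb E\langle b,B_0y_1\rangle .$$

**Claim 9.** $\mathbb E\,err_{\mathcal P}(\theta_{\mathsf{priv}})\ge\frac{kw}{400}(0.6-\Gamma)$.

*Proof:* Write $L_{\mathcal P}=\frac{kw}4F$. Let $\bar y=\frac1k\sum_jy_j$ and $\mu=\mathbb E_W[(B_0+W)^\circ]\,y_1$. Taking $y=y_1$ in each maximum gives
$$F(a,b)\ge\langle A(y_1-\bar y),a\rangle-\tfrac12\|Ay_1\|^2-\kappa\langle\mu,b\rangle .$$

Let $a^*=Ay_1$, and let $b^*$ be a unit vector with $\langle\mu,b^*\rangle=\|\mu\|$. This point is feasible. For $y\in\mathcal Y$ with $\|y-y_1\|=u$, the bracket in $\ell(\cdot;B)$ at $(a^*,b^*)$ is at most
$$\tfrac12\|Ay_1\|^2-\kappa\langle B^\circ y_1,b^*\rangle-u^2/8+2\kappa u .$$
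Since $2\kappa u-u^2/8\le8\kappa^2$,
$$F(a^*,b^*)\le\langle A(y_1-\bar y),a^*\rangle-\tfrac12\|Ay_1\|^2-\kappa\|\mu\|+8\kappa^2 .$$
Subtracting the two bounds,
$$F(a,b)-\min F\ge\kappa\big(\|\mu\|-\langle\mu,b\rangle\big)-8\kappa^2-\frac3k\sum_j\|y_1-y_j\| .\tag{4}$$

For $j\ne1$ we have $\mathbb E\,\xi_1\xi_j=1/(1+\gamma)$. So $\mathbb E\|y_1-y_j\|^2=2-2(1+\gamma)^{-J}\le\sigma^2$. By (3) and Cauchy–Schwarz, $\mathbb E\|\mu-B_0y_1\|\le\sigma$. Also $\mathbb E\|B_0y_1\|\ge3/4$, since $B_0y_1\sim N(0,I_q/q)$. Hence the right side of (4) has expectation at least
$$\kappa\big(\tfrac34-3\sigma-\Gamma\big)-8\kappa^2-3\sigma\ge\kappa(0.6-\Gamma).\qquad∎$$

### B. Splitting the Address Among Small Coalitions

For $I\subseteq[k]$, write $x_{-I}=(x_j)_{j\notin I}$. Call a function $\psi=\psi(x_1,\dots,x_k)\in\mathbb R^{m^J}$ *$(I,\Lambda)$-spread* if, always,
$$\|\psi\|\le1\qquad\text{and}\qquad\big\|\mathbb E[\psi\psi^{\mathsf T}\mid x_{-I}]\big\|_{\rm op}\le\Lambda .$$
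When $k$ is large, the address $y_1$ is far from spread for small $I$, because every other group knows it approximately. It is nevertheless a combination of spread functions.

**Claim 10.** *We can write $y_1=\sum_{\mathbf j}c_{\mathbf j}\psi_{\mathbf j}$, where the $c_{\mathbf j}$ are constants with $\sum_{\mathbf j}|c_{\mathbf j}|\le M$, and each $\psi_{\mathbf j}$ is $(I,m^{-J})$-spread for some $I$ with $|I|\le J$.*

*Proof:* Consider one coordinate, with signs $\xi_1,\dots,\xi_k$. By the formula for the Beta posterior,
$$v_j:=\xi_j-\mathbb E[\xi_j\mid(\xi_i)_{i\ne j}]=\xi_j-\frac{\sum_{i\ne j}\xi_i}{\gamma+k-1}.$$
Summing over $j$ gives $\sum_jv_j=\frac{\gamma}{\gamma+k-1}\sum_j\xi_j$. Substituting this into the formula for $v_1$ gives
$$\xi_1=\frac{\gamma+k-1}{\gamma+k}\Big(v_1+\frac1\gamma\sum_jv_j\Big).\tag{5}$$

Let $\psi_j^l\in\mathbb R^m$ collect the values $v_j/(2\sqrt m)$ over the $m$ coordinates of factor $l$. Its entries are at most $1/\sqrt m$ in absolute value. By (5), $x_1^l=\sum_jc_j\psi_j^l$ with $\sum_j|c_j|\le2(1+k/\gamma)\le4k/\gamma$. Expanding the tensor product,
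$$y_1=\sum_{\mathbf j\in[k]^J}c_{j_1}\cdots c_{j_J}\ \psi_{j_1}^1\otimes\dots\otimes\psi_{j_J}^J .$$
The absolute values of the coefficients sum to at most $M$.

Fix $\mathbf j$, let $I=\{j_1,\dots,j_J\}$, and condition on $x_{-I}$. The $Jm$ entries of $\psi^1_{j_1},\dots,\psi^J_{j_J}$ come from different coordinates, so they are independent. Each has mean zero, since $j_l\in I$. So the second-moment matrix of the tensor product is diagonal, with entries at most $m^{-J}$. ∎

### C. The Attack

**Claim 11.** *Condition on the roles, and let $n_T$ be the number of table users. Suppose the groups in $I$ together contain at most $t$ users. If $\psi$ is $(I,\Lambda)$-spread with $\Lambda\ge m^{-J}$, then*
$$|\mathbb E\langle b,B_0\psi\rangle|\le n_T\big(9\sqrt{\Lambda/q}+2\delta\big).$$

*Proof:* Let the table users hold $B_i=B_0+W_i$. Given these matrices, the addresses and $\omega$, the conditional mean of $B_0$ is $\sum_iB_i/(n_T+1)$. So $\sum_iW_i-B_0=\sum_iB_i-(n_T+1)B_0$ has conditional mean zero. Therefore
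$$\mathbb E\langle b,B_0\psi\rangle=\sum_i\mathbb E\langle b,W_i\psi\rangle .\tag{6}$$

Fix a table user $i$. Condition on $B_0$, on the other users' tables, and on $x_{-I}$. The attacker controls the groups in $I$. It draws $Q$ independent copies of $(x_j)_{j\in I}$ from their conditional law and reruns the protocol on each. Let $b_\tau$ and $\psi_\tau$ be the values of $b$ and $\psi$ in rerun $\tau$, and put
$$H=\frac1Q\sum_{\tau=1}^Qb_\tau\psi_\tau^{\mathsf T}.$$
Each triple $(b_\tau,\psi_\tau,W_i)$ has the law of $(b,\psi,W_i)$. So $\mathbb E\langle b,W_i\psi\rangle=\mathbb E\langle W_i,H\rangle$, with the Frobenius inner product.

Let $H'$ be the matrix that the attacker obtains when user $i$ holds $\bot$ instead. It is independent of $W_i$. Fix $W_i$ and the attacker's draws. The positive part $\langle W_i,H\rangle_+$ is then a function of the transcript, with values between $0$ and $\frac2Q\sum_\tau\|W_i\psi_\tau\|$. This upper limit has expectation at most $2$. Applying privacy to the level sets of this function, and then averaging, gives
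$$\mathbb E\langle W_i,H\rangle\le e\,\mathbb E\langle W_i,H'\rangle_++2\delta\le\frac e{\sqrt q}\,\mathbb E\|H'\|_F+2\delta .\tag{7}$$

Let $\widehat\Sigma=\frac1Q\sum_\tau\psi_\tau\psi_\tau^{\mathsf T}$. Every output has $\|b\|\le2$, so $\|H'\|_F\le2\|\widehat\Sigma\|_{\rm op}^{1/2}$. Moreover,
$$\mathbb E\|\widehat\Sigma\|_{\rm op}\le\Lambda+\mathbb E\|\widehat\Sigma-\mathbb E\widehat\Sigma\|_F\le\Lambda+Q^{-1/2}\le2\Lambda .$$
So (7) is at most $9\sqrt{\Lambda/q}+2\delta$. Sum over $i$ in (6), and apply the same argument to $-\psi$. ∎

*Proof of Theorem 8:* We show that $\Gamma\le1/2$. There are two cases.

Suppose first that $t\ge J\log_2(8k)$. Each group size is binomial with mean at most $t/(6J)$. A binomial variable exceeds $R$ with probability at most $2^{-R}$ when $R$ is at least six times its mean. So, with probability at least $7/8$, every group has at most $t/J$ users.

For such roles, any $J$ groups form an admissible coalition. Claims 10 and 11, together with (2), bound the conditional expectation of $\langle b,B_0y_1\rangle$ by
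$$Mn\big(9m^{-J/2}+2\delta\big)\le0.11 .$$
For all other roles it is at most $2\,\mathbb E\|B_0y_1\|\le2$. Hence $\Gamma\le0.11+0.25$.

Suppose next that $t<J\log_2(8k)$. Then there are few table users:
$$\mathbb E\,n_T=kwn\le\min\{n,\ k\log_2(8k)\}\le k\log_2(8n).$$
The function $y_1$ is $(\emptyset,1)$-spread, so Claim 11 gives
$$\Gamma\le\frac{9k\log_2(8n)}{\sqrt q}+2n\delta .$$
We have $\sqrt q\ge\sqrt{C/3}\,kJn^{1/J}\ge\sqrt{C/3}\,k(1+\ln n)$, and $2n\delta\le0.02$ by (2). So $\Gamma\le1/2$ when $C$ is large.

In both cases, Claim 9 gives
$$\mathbb E\,err_{\mathcal P}(\theta_{\mathsf{priv}})\ge\frac{kw}{4000}=\frac1{4000}\min\Big\{\frac12,\ \frac{\rho k}{6J}\Big\}.$$
This is an average over $\mathcal P$, so it holds for some fixed $\mathcal P$. Since $k\ge\frac12\sqrt{p/(CJ^3n^{2/J})}$, the theorem follows. ∎

## IV. Conclusions

We asked whether cryptography and an honest supermajority can stand in for interaction in private convex optimization. Against attackers with a feasible number of reruns, the answer is governed by $\rho\sqrt p$.

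**On the positive side**, when $\rho\sqrt p$ is small, one round and polynomially many users suffice for every Lipschitz convex loss. When $\rho p$ is small, they suffice against unbounded attackers too, given a trusted setup.

**On the negative side**, when $\rho\sqrt p$ is large, no one-round protocol with polynomially many users reaches even constant accuracy, although a local protocol with a constant number of rounds does. The attack uses only the outputs of reruns, so better cryptography cannot prevent it.

Three questions remain. Is the threshold for unbounded attackers $1/\sqrt p$, $1/p$, or in between? Can the error be brought down to $\widetilde O(\rho\sqrt p)$ below the threshold? And can the random field of Section II be replaced by an efficiently computable one?

## Appendix A. Missing Proofs

### A. Proof of Corollary 4

*Proof:* For part 1, apply Theorem 5 with $\alpha=4p^{-\eta/4}$, decreasing $\delta$ to $\alpha$ if necessary. For large $p$ we have $\lambda\le4p^\eta$. So $\alpha^2/(8\sqrt{p\lambda})\ge p^{-1/2-\eta}\ge\rho$, and the required $n$ is polynomial in $p$.

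For part 2, suppose that $n\le p^a$ for a constant $a\ge1$, and take $J=\lceil2a/\eta\rceil$. Then $n^{1/J}\le p^{\eta/2}$. For large $p$ the hypotheses of Theorem 8 hold, and the minimum in its conclusion equals $1$.

For part 3, suppose that $n<\frac14\,2^{c(\rho^2p)^{1/5}}$, and take $J=\lceil\log_2(2n)\rceil$. Then $n^{1/J}\le2$ and $J^5\le c^5\rho^2p$. For a small enough constant $c$, this gives $p\ge4CJ^3$, $p^{J/2}\le2^p$ and $\rho\sqrt p\ge2J^{5/2}$. Theorem 8 then gives error at least $\alpha_0$. ∎
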